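# On Greedy Decoding in Ignore-Straggler Gradient Coding: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—In ignore-straggler gradient coding, a master adds up the messages of available workers whose dataset partitions are disjoint. The main result of Su, Sukhnandan, and Li is that greedy decoding selects as many such workers as possible, whichever workers straggle. We prove this for cyclic repetition with a single pigeonhole count, which replaces both the usual greedy induction and the exchange argument that locates a good starting worker. The same count covers fractional repetition and, with an amended starting rule, hybrid repetition in its original parameter range. The amendment is needed: the published starting rule for hybrid repetition can fail, and we determine exactly for which parameters. If the available workers are given in sorted order, the selection takes time linear in their number.**

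## I. Introduction

In distributed gradient descent, $n$ workers evaluate gradients $g_0,\ldots,g_{n-1}$ on $n$ partitions of a dataset, and a master sums them. A slow worker, or *straggler*, holds up this sum. Gradient coding (GC) [2] stores $c$ partitions on each worker, so that any $c-1$ workers can be left out.

Su, Sukhnandan, and Li [1] introduced *ignore-straggler gradient coding* (IS-GC), which allows any number of stragglers. Each worker sends the sum of its gradients, and the master adds up messages that have no partition in common. The choice of messages matters. For example, suppose that $n=4$ and the master receives $g_0+g_1$, $g_1+g_2$, and $g_2+g_3$. The second message excludes both others, while the first and third together give the full gradient.

The main result of [1] is that its decoders always select a largest possible set of messages. Its core is the case of cyclic repetition (CR), where at most $c$ greedy scans suffice [1, Theorems 2 and 3]. The case of fractional repetition (FR) is immediate, and an extension to hybrid repetition (HR) is stated in [1, Theorems 8 and 9].

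In this paper, we prove the result by counting. In CR, a scan that selects $k$ workers marks $k$ partitions: the *first* partition of its starting worker and the *last* partition of every other selected worker. Given any competing selection, one of the scans leaves a marked partition on each of its workers. These workers share no partition, so there are at most $k$ of them. Sec. V contains the complete proof, which holds for all $1\le c\le n$, all nonempty sets of available workers, and every random choice of the decoder. It uses no outside result.

The later sections treat HR and the running time. For HR, the statement in [1] cannot be proved as printed, because its Theorem 8 is false for some admissible parameters. We prove it for exactly the parameters where it holds, and show that a different starting rule works for all admissible parameters.

## II. Related Work

GC was introduced by Tandon *et al.* [2], together with the FR and CR placements. Sarmasarkar *et al.* [3] studied the recovery of a prescribed fraction of the gradients. For IS-GC, the argument in [1] has two parts. An induction shows that a scan stays ahead of every independent set containing its starting worker. A second step is to show that some maximum independent set contains one of the starting workers. The printed proof of this step for CR stops after the case of independence number one, and the intended exchange argument is sketched later for HR.

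The underlying problem is to find a maximum independent set in a circular-arc graph. Gavril [4] and Gupta *et al.* [5] solve it by fixing each arc in turn and solving an interval problem. Linear-time algorithms for sorted arcs were given by Golumbic and Hammer [6], using a neighborhood reduction, and by Masuda and Nakajima [7] and Hsu and Tsai [8], using greedy successors. Sec. VII borrows the successor idea. Another standard method branches on which arc through a fixed point is selected, with an extra branch for none (see, *e.g.*, [9, Proposition 6]).

Certifying a family of disjoint intervals by their right endpoints is a classical argument, usually attributed to Gallai. Gavril [10] gave such a certificate for chordal graphs, and Biedl and Rote [11] recently used one for rooted directed path graphs. Our marks adapt this idea.

The simplification lies in what the certificate is used to prove. The routes through [1], [4], [5] compare a scan with independent sets that *contain* its start, so restricting the starts takes a further argument. Marking the opposite end of the starting arc bounds, in the same count, every independent set that *has no other worker beginning in that arc*. Every independent set meets this weaker condition for one of the permitted starts. Hence the proof needs no stay-ahead induction, no modification of an optimal set, and no theorem on interval graphs.

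## III. Background: Gradient Coding

We number the workers and the partitions $D_0,\ldots,D_{n-1}$ from zero and read indices modulo $n$. We write $[a,b]$ for the integers from $a$ to $b$. Each worker stores $c$ partitions, where $1\le c\le n$.

In FR, $c$ divides $n$, and the indices are split into groups of $c$ consecutive integers. A worker stores all partitions of its group. In CR, worker $y$ stores $D_y,\ldots,D_{y+c-1}$.

## IV. Coding Framework and Fractional Repetition

Two workers *conflict* if they store a common partition, and this relation defines the conflict graph $G$. Let $W'\ne\emptyset$ be the set of available workers. Adding the messages of an independent set $I\subseteq W'$ gives the sum of the gradients on $c|I|$ partitions. As in [1], the decoding problem is therefore to find a maximum independent set of $G[W']$. Other linear combinations of messages are outside this model.

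To treat all placements together, we describe conflicts by arcs. An *arc model* of a placement is a nondecreasing function $r:\mathbb Z\to\mathbb Z$ with
$$y\le r(y)<y+n,\qquad r(y+n)=r(y)+n,$$
such that two workers conflict exactly when their arcs
$$A_y=[y,r(y)] \bmod n$$
intersect.

FR has an arc model in which $r(y)$ is the last index of the group of $y$. It can also be decoded directly. Its conflict graph is a disjoint union of cliques, one per group, so taking any one available worker from each group that has one is optimal. This is [1, Alg. 1].

## V. Cyclic Repetition

### A. Conflict Graph

For CR, take $r(y)=y+c-1$. Then $A_y$ is the set of indices of the partitions on worker $y$, so $r$ is an arc model by definition. We keep the notation $r(y)$ so that the proof below also applies to FR and HR.

### B. Decoding Algorithm

Alg. 1 scans clockwise from each available worker in one arc. For CR it is [1, Alg. 2], whose misprinted index update we read as the clockwise scan used in that paper's analysis.

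**Algorithm 1** Decode() for a placement with an arc model.

```
1: choose any u in W'
2: for each x in W' ∩ A_u do
3:     I_x = {x};  y = x
4:     for z = x+1, ..., x+n-1 do
5:         if z is in W' and conflicts with neither y nor x then
6:             add z to I_x;  y = z
7: return a largest I_x
```

Lines 3–6 define $I_x$ for every $x\in W'$. Theorem 1 is the count for one scan, and Theorem 2 is the main result.

**Theorem 1.** *Fix a placement with an arc model and $x\in W'$. Then $I_x$ is independent, and $|J|\le |I_x|$ for every independent $J\subseteq W'$ with $J\cap A_x\subseteq\{x\}$.*

*Proof.* Rotate the indices so that $x=0$, and represent workers by $0,\ldots,n-1$. An available worker $z$ passes Line 5 exactly when
$$r(y)<z\quad\text{and}\quad r(z)<n. \tag{1}$$
Indeed, if (1) fails, then $z\in A_y$ or $0\in A_z$. If it holds, then $A_0,A_y\subseteq[0,z-1]$ and $A_z\subseteq[z,n-1]$. Thus the selected arcs are successive disjoint intervals in $[0,n-1]$, and $I_0$ is independent.

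Mark the point $0$ and the points $r(y)$ for $y\in I_0\setminus\{0\}$. We claim that $A_z$ contains a mark for every $z\in J$. If $z=0$ or $r(z)\ge n$, it contains $0$. Otherwise, let $y$ be the largest member of $I_0$ with $y\le z$. Either $z=y$ or $z$ failed (1), so
$$y\le z\le r(y)\le r(z).$$
Hence $z\in A_y$, which forces $y\ne0$ by the hypothesis on $J$. So $r(y)$ is a mark in $A_z$.

The arcs of $J$ are disjoint and there are $|I_0|$ marks. Therefore $|J|\le|I_0|$. □

The hypothesis on $J$ holds whenever $x\in J$, because any other worker in $A_x$ conflicts with $x$. Thus Theorem 1 includes [1, Theorem 2].

**Theorem 2.** *For CR, and for every other placement with an arc model, Alg. 1 returns a maximum independent set of $G[W']$, for every nonempty $W'$ and every $u\in W'$.*

*Proof.* Let $J\subseteq W'$ be independent. Take $x\in J\cap A_u$ if there is such a worker, and $x=u$ otherwise. Then Alg. 1 scans from $x$, and $J\cap A_x\subseteq\{x\}$. By Theorem 1, the output is independent and has size at least $|I_x|\ge|J|$. □

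For example, take CR with $n=10$, $c=3$, and $W'=\{0,1,3,4,7,8\}$. The scan from $0$ selects $\{0,3,7\}$ and marks $D_0,D_5,D_9$. Every available worker except worker $1$ stores a marked partition. With $u=0$, the selections containing worker $1$ are bounded by the scan from $1$.

## VI. Hybrid Repetition

### A. Placement

In $\mathrm{HR}(n,c_1,c_2)$, we have $c=c_1+c_2$, and the indices form $g$ groups of $n_0=n/g$ consecutive integers. The case $c_1=0$ is CR. The special construction in [1, Sec. VI-A] uses a separate CR placement in each group, so Theorem 2 applies group by group. For the general construction, the *admissible* parameters, given in [1, Theorem 6 and its proof], are
$$c_1\ge1,\qquad c_2\ge 0,\qquad c\le n_0\le\min(c+c_1,\,2c-1). \tag{2}$$

Write $y=an_0+j$ with $0\le j<n_0$, and call $j$ the *position* of $y$. Worker $y$ stores the $c_1$ partitions that cyclically precede $D_y$ within its group, together with $D_y,\ldots,D_{y+c_2-1}$. Equivalently, it holds the $c$ consecutive *labels* $t\in[j-c_1,\,j+c_2-1]$, where label $t$ denotes
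$$D_{an_0+n_0+t}\ \text{ if } t<0,\qquad D_{an_0+t}\ \text{ if } t\ge0.$$
We say that $y$ *spills* into the next group if it holds a label $t\ge n_0$, *i.e.*, if $j+c_2>n_0$.

### B. Conflict Graph

The partitions on a worker need not form an arc. Nevertheless, the conflicts have an arc model. We derive it along with the conflict rule used in [1, Alg. 4].

**Theorem 3.** *Assume (2). Workers in the same group conflict. Workers in different groups conflict exactly when one spills into the other's group and precedes it by fewer than $c$ clockwise steps. Moreover, HR has the arc model*
$$r(y)=\begin{cases}y+c-1&\text{if $y$ spills},\\ (a+1)n_0-1&\text{otherwise},\end{cases}\qquad a=\lfloor y/n_0\rfloor.$$

*Proof.* Consider positions $j<j'$ in one group. If $j'-j<c$, their label ranges overlap. If $j'-j\ge c$, then $j<n_0-c\le c_1$, so the label $j-c_1$ is negative. It denotes the same partition as the label $n_0+j-c_1$. The second worker holds this label, since
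$$(n_0+j-c_1)-(j'-c_1)=n_0-(j'-j)\in[1,c-1]$$
by (2). So the two workers conflict.

Workers in different groups can share a partition only if one spills into the other's group. Suppose that the first does so, and let their positions be $j$ and $j'$. In that group, the first stores positions $0,\ldots,j+c_2-1-n_0$, and the smallest position stored by the second is $\max(0,j'-c_1)$. They share a partition there exactly when $j'-c_1\le j+c_2-1-n_0$, *i.e.*, when $n_0+j'-j<c$.

The spilling workers form a final segment of each group. Their arcs end in the next group, because $c_2\le c\le n_0$. Hence $r$ is nondecreasing, and it satisfies $y\le r(y)<y+n_0$ and $r(y+n)=r(y)+n$. Arcs from the same group share its last index. Arcs from different groups intersect exactly when one contains the first point of the other, which is the rule just proved. □

### C. Decoding

By Theorems 2 and 3, Alg. 1 returns a maximum independent set for all admissible HR parameters.

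The decoder in [1, Alg. 3] performs the same scans. Its conflict test looks only clockwise, which suffices by (1). However, it starts from the available workers of one *group*, whereas Alg. 1 starts from those of one *arc*. It relies on the claim that every group meeting $W'$ also meets a maximum independent set [1, Theorem 8].

This claim fails for $\mathrm{HR}(16,1,3)$ with $n_0=4$ and $W'=\{3,6,8\}$:

| Worker | Group | Partitions |
|---|---|---|
| 3 | $[0,3]$ | $D_2,D_3,D_4,D_5$ |
| 6 | $[4,7]$ | $D_5,D_6,D_7,D_8$ |
| 8 | $[8,11]$ | $D_8,D_9,D_{10},D_{11}$ |

The only maximum independent set is $\{3,8\}$, but starting from the group $[4,7]$ returns $\{6\}$. Theorem 4 gives the exact range in which the published rule is valid.

**Theorem 4.** *Assume (2). Scanning from all available workers of one group finds a maximum independent set, for every $W'$ and every group meeting $W'$, if and only if $g\le2$ or $n_0\ge c+c_2-2$.*

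*Proof.* Suppose that the condition holds. Then each worker has conflicts in at most one group besides its own. This is clear for $g\le2$. For $g\ge3$, a worker at position $j$ needs $j\le c-2$ to conflict with the preceding group, and $j\ge n_0-c_2+1\ge c-1$ to conflict with the next.

Let $J$ be a maximum independent set. If $J$ misses the chosen group, take any available $x$ in that group. Since groups are cliques, $x$ conflicts with at most one member of $J$. Insert $x$ and delete that member, if any. Thus some maximum independent set contains a starting worker, and Theorem 1 applies.

Conversely, let $g\ge3$ and $n_0\le c+c_2-3$, so that $c_2\ge3$. Take
$$W'=\{n_0-1,\ n_0+c-2,\ 2n_0\}.$$
These workers lie in three consecutive groups, and exactly the first two spill. The successive gaps are $c-1$ and $n_0-c+2<c$. By Theorem 3, the middle worker conflicts with both others, and those two do not conflict. Starting from the middle group therefore selects one worker, while the optimum is two. □

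The HR experiments in [1] use $g=2$, so they lie in the valid range.

## VII. Theoretical Analysis

It remains to prove the running time $O(|W'|)$ stated for CR in [1]. The estimate there charges $O(|W'|/c)$ to each scan, but a single scan can select all of $W'$. We instead compute the sizes of all scans together. We count operations on indices, excluding the addition of gradient vectors.

**Theorem 5.** *Suppose that $W'$ is given in sorted order and the arc model $r$ can be evaluated in constant time, as it can for FR, CR, and admissible HR. For every $u\in W'$, the output of Alg. 1 can be computed in $O(|W'|)$ time.*

*Proof.* Call an integer available if its residue is in $W'$. For available $y$, let $f(y)$ be the least available integer greater than $r(y)$. Then $f$ is nondecreasing and $y<f(y)\le y+n$. One pointer, moving forward through two copies of the sorted list, computes $f$ on all available $y\in[u,u+n-1]$.

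For these $y$, let $d(y)$ be the least $d$ with $f^d(y)\ge u+n$, and let $\ell(y)=f^{d(y)}(y)$. One backward pass computes both. The pair $(d(y),\ell(y))$ equals $(1,f(y))$ if $f(y)\ge u+n$, and $(d(f(y))+1,\ell(f(y)))$ otherwise.

Consider a start $x\in[u,r(u)]$. By (1) and the monotonicity of $r$, its scan selects $z=x,f(x),f^2(x),\ldots$ for as long as $r(z)<x+n$. Since $x+n$ is available, this condition is equivalent to $f(z)\le x+n$. Hence $|I_x|$ is the largest $k$ with $f^k(x)\le x+n$. For $d=d(x)$, we have
$$f^{d-1}(x)<u+n\le x+n\le r(u+n)\le r(\ell(x))<f^{d+1}(x).$$
So $|I_x|=d$ if $\ell(x)\le x+n$, and $|I_x|=d-1$ otherwise. We choose the best start, breaking ties as Alg. 1 does, and run only its scan over the list. Each stage takes $O(|W'|)$ time. □

An unsorted $W'$ can first be put in order in $O(n)$ time with an array of flags.

## VIII. Conclusion

We proved that the CR decoder of IS-GC selects a largest conflict-free set of available workers, by marking one partition per selected worker and counting the marks. The count uses only arcs with nondecreasing right endpoints, so it also covers FR and admissible HR. For HR, starting from one arc is always correct, while starting from one group is always correct exactly when $g\le2$ or $n_0\ge c+c_2-2$.
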